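# The Regret Exponent of Mobile Advertising in Slowly Moving Traffic with Total-Utility Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—An advertiser in a vehicular network repeatedly rents a subset of the $N$ blocks of a city grid and observes only the exact total utility of that subset. This paper determines how closely the best subset can be tracked when vehicles cross between adjacent blocks at a constant citywide rate of $\lambda$ per time-batch. We assume that block utilities are additive, lie in a fixed known finite set containing both signs, and do not react to the advertiser. For horizons of at least $N^2$, the minimax regret per batch is $N^{\rho+o(1)}$, where $\rho=\max\{1/2,\,2\lambda/(1+2\lambda)\}$. A single total is therefore as useful as an itemized report on the rented blocks, up to a factor $N^{o(1)}$, exactly when $\lambda\le 1/2$. We also find the exponent when consecutive strategies may differ in at most $N^\alpha$ blocks. The lower bound holds for all policies with this feedback. The matching policy is not computationally efficient.

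**Index Terms**—Vehicular networks, mobile advertising, dynamic regret, combinatorial bandits, lower bounds.

## I. INTRODUCTION

Hosseinalipour, Nayak and Dai [1] model mobile advertising as the repeated choice of a set of city blocks to rent. They propose a variant of Exp3 [2] that gives extra probability to *neighbor strategies*, meaning sets within symmetric difference $\psi$ of a successful set. Their convergence result concerns a static network. For moving traffic they argue informally that, because vehicles travel only to adjacent blocks, exploring neighbor strategies keeps the advertiser near the optimum.

We ask how far this can be taken. What is the smallest regret that any policy can maintain in slowly moving traffic, and how large a neighborhood does it need?

### A. Related Work

Switching-regret bounds for bandits [2], [3] grow as $\sqrt{ST}$ for $S$ switches in $T$ rounds. They become trivial when the best strategy changes at a constant rate. For noiseless bandits with $A$ arms, the optimal order is $\sqrt{SAT}$ up to logarithms [4], [5]. Our Lemma 1 adapts the familiar hidden-good-arm argument behind such lower bounds.

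Tracking a moving bit string has been studied for particular evolutionary algorithms [6], [7]. Maintaining an answer with one query per step while the input drifts is the evolving-data model of [8].

The closest technical work is on coin weighing, or quantitative group testing, where a *fixed* set is recovered from counting queries [9]–[12]. In those schemes, a query about $K$ unknown items yields about $\frac12\ln K$ nats. Two obstacles prevent a direct application here. The schemes query large sets at no cost and need the hidden set to stay fixed during decoding. Also, the counting lower bound for adaptive queries (see [11], [13]) allows $\ln K$ nats per query, which would give $\lambda/(1+\lambda)$ in place of our exponent $2\lambda/(1+2\lambda)$. We know of no earlier work that determines the tracking exponent.

### B. Contributions

We determine the exponent of the minimax regret for every constant traffic speed $\lambda$ and every polynomial neighborhood radius (Theorem 1). It has a phase transition at one vehicle move per two batches.

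The lower bound uses a regret-minimizing forecaster to compress the advertiser's observations. The forecaster is a multiplicative update with projection, in the style of [14], [15]. Using such a learner to predict the answers to adaptive queries is an idea from [16].

The matching policy runs several stages of a tree search in the same measurement and decodes them jointly with the ongoing traffic. It borrows parallel splitting from [10], first-moment decoding from [9], [11], [12], a random partition from [17], and the error analysis of multiple-access codes [18].

*Structure of the paper:* Section II gives the model. Section III states and proves the main theorem. Section IV gives examples and consequences, and Section V concludes.

## II. SYSTEM MODEL

The city is a square grid of even side with $N$ blocks. In batch $t\in\{1,\dots,T\}$, block $k$ has net utility $\theta_k(t)\in\mathcal U$. Here $\mathcal U\subset\mathbb R$ is a fixed finite set containing values $u_+>0$ and $u_-<0$.

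A *move* replaces the utilities of two adjacent blocks by any values in $\mathcal U$, as happens when a vehicle crosses between them. A sequence $\theta(1),\dots,\theta(T)$ is *traffic of speed* $\lambda$ if it can be generated with at most $\lambda w+1$ moves in every $w$ consecutive transitions. The traffic, including $\theta(1)$, is unknown and fixed in advance.

The advertiser knows $N$, $\mathcal U$ and $\lambda$. In batch $t$ it rents a set $a(t)$ of blocks, possibly at random, and observes only

$$H(t)=\sum_{k\in a(t)}\theta_k(t).$$

The set $a^*(t)=\{k:\theta_k(t)>0\}$ is optimal. As in [1, Eqs. (5)–(6)], regret is measured against the best sequence of strategies:

$$R_T=\sum_{t=1}^T\Big(\sum_{k\in a^*(t)}\theta_k(t)-H(t)\Big).$$

We omit the normalizing factor of order $N$ used in [1].

To formalize exploration through neighbors, call a policy *$\psi$-local* if it always satisfies $|a(t)\triangle a(t-1)|\le\psi$, where $a(0)=\emptyset$. Every policy is $N$-local. The minimax regret per batch is

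$$\mathcal R(N,T,\psi)=\inf_{\psi\text{-local policies}}\ \sup_{\text{traffic of speed }\lambda}\ \frac{E[R_T]}{T}.$$

Our feedback is the measured utility of the chosen strategy, as described in [1, Sec. III-B]. That paper also mentions a broadcast of all block densities. With the broadcast, renting $a^*(t-1)$ already gives regret $O(1)$ per batch without exploration. Our results concern advertisers that receive no density information through broadcasts or posted prices.

Asymptotic notation refers to $N\to\infty$. Implied constants may depend on $\mathcal U$, $\lambda$ and other fixed parameters, but not on $T$ or the traffic.

## III. LIMITS OF REGRET-BASED MINIMIZATION

### A. Basic idea

An informal calculation explains the answer. Suppose that a policy changes $\psi$ blocks per batch and is wrong about $K$ blocks. It must then find each move within about $K$ batches.

To inspect the whole city in that time, it needs $K\psi\gtrsim N$. Each move also creates about $\ln(N/K)$ nats of uncertainty, while each observation supplies about $\frac12\ln\psi$ nats. So the policy also needs $\lambda\ln(N/K)\lesssim\frac12\ln\psi$.

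Together these conditions give $K\gtrsim N/\psi^c$. Exploration itself costs about $\psi$, and the two costs balance at $N^\rho$, where

$$c=\min\Big\{1,\frac1{2\lambda}\Big\},\qquad \rho=\frac1{1+c}=\max\Big\{\frac12,\frac{2\lambda}{1+2\lambda}\Big\}.$$

**Theorem 1.** *Fix $\mathcal U$ as in Section II and $\lambda>0$. Uniformly over $T\ge N^2$ and integers $1\le\psi\le N$,*

$$\mathcal R(N,T,\psi)=\Omega\left(\frac{\max\{N^\rho,\ N/\psi^c\}}{\ln^3N}\right).\tag{1}$$

*The exponent is exact: for every fixed $\alpha\in[0,1]$, uniformly over $T\ge N^2$,*

$$\mathcal R(N,T,\lceil N^\alpha\rceil)=N^{\max\{\rho,\ 1-c\alpha\}+o(1)}.\tag{2}$$

Section III-B proves (1). Sections III-C and III-D prove the upper bound in (2).

### B. Lower bound

We use random traffic, so it suffices to consider deterministic policies. Partition the grid into $n=N/2$ *dominoes*, each consisting of two adjacent blocks. Put

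$$d_t=|a(t)\triangle a^*(t)|,\qquad \psi_t=|a(t)\triangle a(t-1)|,$$

and let $\bar d$ and $\bar\psi$ be their expected averages over time. Our constructions use only $u_+$ and $u_-$, so the regret per batch is $\Omega(\bar d)$. Locality and the triangle inequality give

$$\bar\psi\le\psi,\qquad \bar\psi\le2\bar d+2\lambda+1.\tag{3}$$

**Lemma 1.** *For every $\psi_0\in[1,\sqrt N]$ there is random traffic of speed $\lambda$ under which $\bar\psi\le\psi_0$ implies $\bar d=\Omega(N/\psi_0)$. This holds even if the utility of each rented block is revealed.*

**Proof.** Let $q=\lceil1/\lambda\rceil$, $L=\lceil32q\psi_0\rceil$, $g=\lfloor n/L\rfloor$ and $\tau=gq$. Form $g$ disjoint regions of $L$ dominoes, and divide time into periods of $2\tau$ batches.

All utilities equal $u_-$, except at *hot spots*. In each period, region $j$ selects one of its dominoes uniformly and independently. The first block of that domino has utility $u_+$ in batches $jq,\dots,jq+\tau-1$ of the period. Moves occur at distinct multiples of $q$, so the traffic has speed $\lambda$.

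Fix a region and a period, and condition on all other hot spots. Consider the run in which this hot spot is omitted. Rank the region's dominoes by the first time that this run rents one of their blocks during the hot spot's lifetime. Break ties arbitrarily and put unrented dominoes last.

The rank $r$ of the selected domino is uniform on $\{1,\dots,L\}$. The true run makes the same choices up to and including its first rental of that domino during the lifetime. Hence either the hot spot is missed for all $\tau$ batches, or at least $r$ dominoes of the region are rented. It follows that

$$\Pr(\text{missed})+\frac1L\,E[\text{dominoes of the region rented in the period}]\ge\frac12.\tag{4}$$

Let $d_\Sigma$ and $\psi_\Sigma$ be the sums of $d_t$ and $\psi_t$ over the period. At most $d_\Sigma/\tau$ hot spots are missed. The number of distinct dominoes rented is at most

$$\min_t|a(t)|+\psi_\Sigma\le g+\frac{d_\Sigma}{2\tau}+\psi_\Sigma.$$

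Summing (4) over regions and using $L\ge4$ gives $g/4\le2E[d_\Sigma]/\tau+E[\psi_\Sigma]/L$. There are at least $T/(4\tau)$ complete periods, so

$$\frac1{16}\le\frac{2\bar d}{g}+\frac{q\bar\psi}{L}.$$

If $\bar\psi\le\psi_0$, then $\bar d\ge g/64=\Omega(N/\psi_0)$. ∎

**Lemma 2.** *There is random traffic of speed $\lambda$ under which every deterministic policy satisfies*

$$(\bar d+1)(\bar\psi+1)^{1/(2\lambda)}=\Omega\big(N/(\ln N)^{1+1/\lambda}\big).$$

**Proof.** Give each domino one block of utility $u_+$ and one of utility $u_-$. Before batch $t\ge2$, make $\lfloor\lambda t\rfloor-\lfloor\lambda(t-1)\rfloor$ moves. Each move swaps the two utilities of an independent uniformly chosen domino.

Let $v(t)\in\{0,1\}^N$ be the indicator of $a^*(t)$. Observing $H(t)$ is equivalent to observing $o_t=|a(t)\cap a^*(t)|$. We bound the Shannon entropy of $\mathbf o=(o_1,\dots,o_T)$ from both sides.

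For any distribution $\pi$ we have $\mathrm{Ent}(X)\le E\ln(1/\pi(X))$. Taking $\pi(X)\propto e^{-|X|/Z}$ with $Z>0$, and then $\pi(X)\propto N^{-|X|}$, gives

$$\mathrm{Ent}(X)\le\ln(2Z+1)+E|X|/Z\quad\text{for a random integer }X,\tag{5}$$

$$\mathrm{Ent}(X)\le1+E|X|\ln N\quad\text{for a random set }X\text{ of blocks}.\tag{6}$$

**Upper bound on the entropy:** Let $k'$ denote the domino partner of block $k$, and define

$$x_k(t)=\mathbf 1\{k\in a(t)\setminus a(t-1)\}+\mathbf 1\{k'\in a(t-1)\setminus a(t)\},\qquad Y_t=\sum_kx_k(t)v_k(t).$$

Since $v_{k'}=1-v_k$, we have $0\le Y_t\le\psi_t$ and

$$o_t=o_{t-1}+\eta_t+Y_t-|a(t-1)\setminus a(t)|.\tag{7}$$

Here $o_0=0$, and $\eta_t=\sum_{k\in a(t-1)}(v_k(t)-v_k(t-1))$ is an integer with $|\eta_t|\le\lceil\lambda\rceil$.

We forecast $Y_t$ using weights $w_k$, initially all $1$. The forecast is $\hat Y_t=\sum_kx_k(t)w_k$. If $x(t)\ne0$, we then update

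$$w_k\leftarrow w_k\,(Y_t/\hat Y_t)^{x_k(t)/2},$$

with $0^0=1$, and clip each weight to $[1/N,1]$. Consider the potential

$$\Phi=\sum_k(w_k-v_k-v_k\ln w_k)\ge0,$$

with $0\ln0=0$. Initially $\Phi\le N$.

For $\zeta\ge0$ and $x\in[0,2]$ we have $\zeta^{x/2}\le1+(\zeta-1)x/2$. The update therefore changes $\Phi$ by at most

$$\tfrac12\big[Y_t-\hat Y_t-Y_t\ln(Y_t/\hat Y_t)\big]\le-\tfrac12\big(\sqrt{Y_t}-\sqrt{\hat Y_t}\big)^2,$$

where we used $Y\ln(Y/\hat Y)\ge2Y-2\sqrt{Y\hat Y}$. Clipping raises $\Phi$ by at most $1$. Changing one bit $v_k$ raises it by at most $|1+\ln w_k|\le\ln N$. Thus, in every run,

$$\sum_t\big(\sqrt{Y_t}-\sqrt{\hat Y_t}\big)^2\le2\big(N+T+2(\lambda T+1)\ln N\big)=O(T\ln N).$$

If $G=|\sqrt Y-\sqrt{\hat Y}|$, then $|Y-\hat Y|\le2G\sqrt Y+G^2$. By Cauchy–Schwarz and $Y_t\le\psi_t$,

$$\frac1T\sum_tE\big|Y_t-\lfloor\hat Y_t\rfloor\big|=O(Z),\qquad\text{where } Z=\sqrt{\bar\psi+1}\,\ln N.$$

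By (7) and induction on $t$, the pairs $(\eta_t,\,Y_t-\lfloor\hat Y_t\rfloor)$ determine $\mathbf o$. Applying (5) yields

$$\mathrm{Ent}(\mathbf o)\le T\big[\tfrac12\ln(\bar\psi+1)+\ln\ln N+O(1)\big].\tag{8}$$

**Lower bound on the entropy:** Let $\tau=\lceil(\bar d+1)\ln N\rceil$. We may assume $e(\lambda\tau+1)\le n$, since otherwise the lemma is immediate.

Put $J=\lfloor T/\tau\rfloor$. By averaging over $t_1\in\{1,\dots,\tau\}$, there are checkpoints $t_j=t_1+(j-1)\tau$, $1\le j\le J$, such that

$$\sum_jE[d_{t_j}]\le T\bar d/\tau\le T/\ln N.$$

The tuple $V=(a^*(t_j))_{j\le J}$ is determined by $\mathbf o$ and the sets $a(t_j)\triangle a^*(t_j)$. So (6) gives $\mathrm{Ent}(V)\le\mathrm{Ent}(\mathbf o)+2T$.

Let $\Delta_j$ be the set of dominoes whose states differ at $t_j$ and $t_{j+1}$. These sets are independent and are determined by $V$. Let $q_j\le\lambda\tau+1$ be the number of moves between the two checkpoints.

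Counting the dominoes swapped exactly once gives $E|\Delta_j|\ge q_j(1-q_j/n)$. Given its size $i\le q_j$, the set $\Delta_j$ is uniform among $\binom ni\ge(n/q_j)^i$ sets. Hence

$$\mathrm{Ent}(\Delta_j)\ge q_j\Big(1-\frac{q_j}n\Big)\ln\frac n{q_j}\ge q_j\ln\frac n{e(\lambda\tau+1)}.$$

We have $\sum_jq_j\ge\lambda T-2\lambda\tau-1$, $\tau=O(N)$ and $T\ge N^2$. Therefore

$$\mathrm{Ent}(\mathbf o)\ge\lambda T\ln(N/\tau)-O(T).\tag{9}$$

Comparing (8) and (9) proves the lemma. ∎

**Proof of (1).** If $\lambda\le1/2$, use Lemma 1 with $\psi_0=\min\{\psi,\sqrt N\}$. Either $\bar\psi\le\psi_0$ and the lemma applies, or $\bar\psi>\psi_0=\sqrt N$ and (3) applies. In both cases $\bar d=\Omega(N/\psi_0)$.

If $\lambda>1/2$, Lemma 2 gives $(\bar d+1)(\bar\psi+1)^c=\Omega(N/\ln^3N)$. Substituting the two bounds in (3) gives the two terms of (1). ∎

### C. A matching policy

The upper bound in (2) is trivial for $\alpha=0$, and the case $\alpha>\rho$ follows from $\alpha=\rho$. So let $0<\alpha\le\rho$ and $\psi=\lceil N^\alpha\rceil$, and fix any $\kappa_0\in(1-c\alpha,1)$. Note that $\kappa_0>\rho\ge\max\{\alpha,1/2\}$. We construct a $\psi$-local policy with regret $O(N^{\kappa_0}\ln N)$ per batch.

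**Parameters:** Since $1-\kappa_0<c\alpha$, there are positive constants $\alpha'<\alpha$ and $\mu<1/\lambda$ such that

$$\varepsilon:=\min\Big\{\frac\mu2(\alpha'+\kappa_0-1),\ \frac{\mu\alpha'}2+\kappa_0-1\Big\}>0.\tag{10}$$

Choose an integer $\ell\ge1$ and a constant $\beta$ with $(1+1/\ell)\lambda\mu<\beta<1$. Set

$$D=\lceil2/\varepsilon\rceil,\qquad s=(2\ell+1)^2,\qquad P=\lceil\ln N\rceil,\qquad \mathcal V=\{u-u':u,u'\in\mathcal U\}.$$

**Tiles and districts:** Time is divided into *epochs* of $N^2$ batches. At the start of an epoch, every point of $\mathbb Z^2$ within sup-norm distance $\ell$ of the city receives a uniform priority in $[0,1]$ and a uniform label in $\{1,\dots,P\}$, all independently.

Each block joins the point of highest priority within distance $\ell$. Blocks joining the same point form a *tile*, and tiles with the same label form a *district*. A tile has at most $s$ blocks, which we number arbitrarily.

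The policy keeps an estimate $\hat\theta\in\mathcal U^N$, initially arbitrary, and a *base strategy* $\hat a=\{k:\hat\theta_k>0\}$. Put $\sigma_k=-1$ for $k\in\hat a$ and $\sigma_k=1$ otherwise. A tile is *stale* if $\hat\theta$ differs from the current utilities somewhere on it.

**Schedule:** An epoch consists of *sweeps* with loads

$$K_1=N,\qquad K_{j+1}=\max\{\lceil\beta K_j\rceil,\lceil N^{\kappa_0}\rceil\}.$$

The last sweep is cut off when the epoch ends. In a sweep of load $K$, put

$$m=\lceil\mu K\rceil,\qquad Q=KP,\qquad B=\lceil(N/Q)^{1/D}\rceil,\qquad h=K/\sqrt P.$$

The sweep has $P+D-1$ *slots*. District $j$ is *active*, at stage $i\in\{1,\dots,D\}$, in slot $j+i-1$.

A slot begins with $\lceil N/\psi\rceil$ batches in which the policy moves to $\hat a$ along a shortest path, changing at most $\psi$ blocks per batch. Then come $m$ *probing batches*. Since $\alpha+\kappa_0>1$, a slot has length $(\mu+o(1))K$.

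**Cells:** A district *enters* at the first batch $t_0$ of its first active slot in the sweep. Its tiles are then placed, by a fresh uniform injection, on the leaves of $Q$ complete $B$-ary trees of depth $D$. There are $QB^D\ge N$ leaves.

A node $C$ is called a *cell*, and $C[r]$ is the set of $r$-th blocks of the tiles below it. The *signature* $f(C)\in\mathbb R^s$ is defined by

$$f_r(C)=\sum_{k\in C[r]}\sigma_k\big(\theta_k(t_0)-\hat\theta_k\big).$$

The estimate on a district stays fixed while it is active.

At stage $i$, the district has a list $\mathcal L_i$ of at most $QB$ cells of depth $i$. The list $\mathcal L_1$ contains all cells of depth one. A map $\mathcal L_i\to\mathbb R^s$ is *admissible* if it is a sum of at most $K$ maps, each supported on one cell and taking there a value in $\mathcal V^s$. If at most $K$ tiles are stale at entry, the true signature map is admissible.

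**Probing rule:** In each probing batch, for each active stage $i$, cell $C\in\mathcal L_i$ and $r\le s$, draw an independent Bernoulli variable $\xi_{C,r}(t)$ with mean

$$p_i=\frac{N^{\alpha'}}{2QB^{D-i+1}}\le\frac12.$$

Let $X(t)$ be the union of the selected sets $C[r]$. If $|X(t)|\le\psi/2$, rent $\hat a\triangle X(t)$. Otherwise *cancel* the probe and rent $\hat a$. The policy is therefore $\psi$-local.

Define the slot's *disturbance* $z$ as follows. Put $z_0(t)=\sum_{k\in\hat a}(\theta_k(t)-\hat\theta_k)$. For a block in an active district with entry time $t_0$, put $z_k(t)=\theta_k(t)-\theta_k(t_0)$. For all other blocks put $z_k(t)=0$. An uncancelled probe satisfies

$$H(t)-\sum_{k\in a(t)}\hat\theta_k=z_0(t)+\sum_{C,r}\xi_{C,r}(t)\Big(f_r(C)+\sum_{k\in C[r]}\sigma_kz_k(t)\Big).\tag{11}$$

**Updating rule:** At the end of a slot, search for admissible maps $f'$ on the active lists and an array $z'\in\mathcal Z_K$ that satisfy (11) in all $m$ probing batches. The finite family $\mathcal Z_K$ is given by Lemma 3 below. Take any solution, or take $f'=0$ if there is none.

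For a district at stage $i<D$, the next list consists of the children of the cells with $f'(C)\ne0$. It has at most $KB$ members.

For the district at stage $D$, replace $\hat\theta_k$ by $\hat\theta_k+\sigma_kf'_r(C)$ for each $C\in\mathcal L_D$ and $k\in C[r]$, whenever the result lies in $\mathcal U$. This alters at most $sK$ blocks.

### D. Regret of the policy

We analyze one epoch for fixed traffic. Below, "with high probability" means with probability $1-N^{-\omega(1)}$, uniformly in the traffic and the load. Union bounds over polynomially many events are therefore allowed. We use the Hoeffding, Azuma and bounded-differences inequalities in their standard forms [19].

**Lemma 3.** *There are families $\mathcal Z_K$, independent of the traffic, with $\ln|\mathcal Z_K|=O(K\ln\ln N)$, whose members have at most $h/4$ nonzero entries at each time. With high probability, the priorities and labels guarantee the following throughout the epoch:*

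*(a) In any $w$ consecutive transitions, moves touch at most $(1+1/\ell)\lambda w/P+\sqrt N\ln N$ tiles of each district.*

*(b) The disturbance of every complete slot of load $K$ belongs to $\mathcal Z_K$.*

**Proof.** Two adjacent blocks join different points only if the highest priority in the union of their two squares lies in the symmetric difference. This has probability $1/(\ell+1)$. The count in (a) therefore has mean at most $(1+1/\ell)(\lambda w+1)/P$.

There are $O(N)$ points. Changing the priority and label of one point affects at most $s$ blocks, so it changes the count by at most $s$. By bounded differences, (a) fails for a given interval and district with probability $e^{-\Omega(\ln^2N)}$. A union bound proves (a).

For (b), call $(t,k)$ a *change* if $\theta_k(t)\ne\theta_k(t-1)$. A slot contains $O(K)$ changes. Call a block *busy* if it has more than $K/P^4$ of them. There are $O(P^4)$ busy blocks. We describe $z$ in four parts.

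1. *The first probing batch.* The value of $z_0$ has at most $(N+1)^{|\mathcal V|}$ possibilities. Each active district entered $O(K)$ batches earlier, and $\sqrt N\ln N=o(K/P)$ because $\kappa_0>1/2$. So by (a), only $O(K/P)$ entries $z_k$ are nonzero. This gives $N^{O(K/P)}=e^{O(K)}$ possibilities.

2. *Later increments of $z_0$.* These are specified by a multiset of $O(K)$ pairs, each consisting of a time and a value in $\mathcal V$. There are $O(K)$ possible pairs, hence $e^{O(K)}$ multisets.

3. *Changes at busy blocks.* Naming these blocks allows $N^{O(P^4)}$ choices. Their increments are then a set of $O(K)$ triples (time, block, value) from a universe of size $O(KP^4)$. This gives $e^{O(K\ln P)}$ possibilities.

4. *Other changes in active districts.* Given the priorities, each tile carries at most $sK/P^4$ changes at non-busy blocks. Tiles are active independently, each with probability at most $D/P$. The squares of the tile counts sum to $O(K^2/P^4)$. By Hoeffding's inequality, only $O(K/P)$ of these changes lie in active districts, except with probability $e^{-\Omega(P^2)}$. Listing them allows $N^{O(K/P)}=e^{O(K)}$ choices.

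Let $\mathcal Z_K$ consist of all arrays with such a description, with the implied constants fixed as above. Its size is as claimed. Each member has $O(K/P+P^4)\le h/4$ nonzero entries at any time. ∎

Next we need an anticoncentration bound. Let $b_1,\dots,b_j$ be nonzero reals, and let $\xi_1,\dots,\xi_j$ be independent Bernoulli variables with mean $p\le1/2$. Then

$$\sup_x\Pr\Big(\sum_ib_i\xi_i=x\Big)\le(2pj)^{-1/2}.\tag{12}$$

To see this, retain each index with probability $2p$ and toss a fair coin for each retained index. If $I$ indices are retained, the Erdős–Littlewood–Offord inequality [20] bounds every point probability by $\binom I{\lfloor I/2\rfloor}2^{-I}\le(I+1)^{-1/2}$. Now apply Jensen's inequality and $E[1/(I+1)]\le1/(2pj)$.

**Lemma 4.** *Condition on the history at the start of a complete slot, including the placements of tiles. Suppose that each active district entered with at most $K$ stale tiles and that $z\in\mathcal Z_K$. Then, with high probability, $f'$ differs from $f$ on at most $h$ cells of each active list.*

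**Proof.** The size $|X(t)|$ is a sum of independent nonnegative terms, each at most $B^D\le2^DN^{1-\kappa_0}\le N^{\alpha'}$. Its mean is at most $DsN^{\alpha'}/2$. Hence $E\exp(|X(t)|/N^{\alpha'})\le e^{Ds}$, and a probe is cancelled with probability at most $\exp(Ds-N^{\alpha-\alpha'}/2)$.

If no probe is cancelled, $(f,z)$ solves (11). It is therefore enough to exclude inaccurate candidates $(f',z')$ that give the same right side of (11) as $(f,z)$ in all $m$ batches. Both the truth and the set of candidates are fixed before this slot's variables $\xi$ are drawn.

Say that a candidate has *type* $i$ if $i$ is the largest stage at which it errs on more than $h$ cells. Write $K=N^\kappa$, so that $\kappa\in[\kappa_0,1]$, and put $x=(i-1)/D$. Note that

$$\ln B=\frac{1-\kappa}{D}\ln N+O(\ln\ln N).$$

**Counting candidates:** The number of admissible maps on one list is at most

$$\binom{QB|\mathcal V|^s+K}{K}\le\exp\big(K\ln B+O(K\ln\ln N)\big).$$

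We use this bound for stages up to $i$. At each higher stage, a candidate of type $i$ is specified by at most $h$ erroneous cells and their values. A value has at most $(K+1)^{|\mathcal V|^s}$ possibilities, so there are $N^{O(h)}=N^{o(K)}$ choices. Also $|\mathcal Z_K|=N^{o(K)}$. The number of candidates of type $i$ is therefore at most

$$N^{K[x(1-\kappa)+1/D+o(1)]}.\tag{13}$$

**Eliminating a candidate:** Fix a candidate of type $i$ and a probing batch $t$. The difference between the two right sides of (11) is affine in the variables $\xi_{C,r}(t)$.

The cells of $\mathcal L_i$ are disjoint, so at most $h/2$ of them contain a block in the support of $z(t)$ or $z'(t)$. Thus at least $h/2$ variables of stage $i$ have nonzero coefficients. Conditioning on all other variables and applying (12), the difference vanishes with probability at most $(hp_i)^{-1/2}$.

The batches are independent, and $hp_i=N^{\alpha'-(1-x)(1-\kappa)+o(1)}$. By (13), some candidate of type $i$ survives with probability at most $N^{-K[\phi(x)-1/D-o(1)]}$, where

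$$\phi(x)=\frac\mu2\big(\alpha'-(1-x)(1-\kappa)\big)-x(1-\kappa).$$

The function $\phi$ is affine, and (10) gives $\phi(0)\ge\varepsilon$ and $\phi(1)\ge\varepsilon$. Since $1/D\le\varepsilon/2$, the probability is at most $N^{-\varepsilon K/3}$ for large $N$. Summing over the $D$ types finishes the proof. ∎

**Proof of the upper bound in (2).** Fix priorities and labels satisfying Lemma 3. We show by induction that, with high probability, every district enters every sweep of load $K$ with at most $K$ stale tiles. This is trivial for $K_1=N$.

Consider a district that satisfies the claim at its entry time $t_0$. Call a stale tile *crowded* if its tree holds another stale tile. Two given tiles share a tree with probability at most $1/Q$, so the expected number of crowded tiles is at most $K/P=o(h)$.

Reveal the leaves of the stale tiles one at a time. Two choices of the next leaf can be coupled by transposing those leaves. The final occupied sets then differ by at most one replacement, so the numbers of crowded tiles differ by at most $2$. By Azuma's inequality, at most $h$ tiles are crowded, except with probability $e^{-\Omega(K/P)}$.

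An uncrowded stale tile gives a nonzero signature to each cell on its path, and distinct such tiles have disjoint paths. It is therefore corrected unless a listed cell on its path is decoded wrongly. A tile that was not stale is spoiled only if its leaf is decoded wrongly. By Lemma 4, the updated estimate differs from $\theta(t_0)$ on at most $(D+2)h=o(K)$ tiles of the district.

The next entry comes $P+D-1$ slots after $t_0$, and slot lengths do not increase within an epoch. By Lemma 3(a), from the update until that entry, the number of stale tiles is at most

$$(1+1/\ell)\,\lambda\,\frac{P+D-1}{P}\,(\mu+o(1))K+o(K)\le\beta K.$$

This completes the induction. The same bounds show that each district has $O(K)$ stale tiles throughout a sweep of load $K$.

We also have $|a(t)\triangle\hat a|=O(K)$. This is trivial in the first sweep. Afterwards, probes change at most $\psi\le K$ blocks, and the preceding update changed at most $sK/\beta$ blocks. Since $\hat a$ is optimal outside the stale tiles, the regret per batch is $O(KP)$.

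A sweep has $O(KP)$ batches, and the loads above $\lceil N^{\kappa_0}\rceil$ decrease geometrically. Those sweeps cost $O(N^2P^2)$ in total. The rest of the epoch costs $O(N^{2+\kappa_0}P)$. Failure events contribute $N^{-\omega(1)}\cdot O(N^3)$ in expectation.

For $T\ge N^2$ there are at most $2T/N^2$ epochs, so $E[R_T]/T=O(N^{\kappa_0}\ln N)$. Since $\kappa_0$ can be arbitrarily close to $1-c\alpha$, Theorem 1 follows. ∎

## IV. EXAMPLES AND CONSEQUENCES

Table I evaluates the exponent in (2).

**Table I. Exponent of $N$ in the minimax regret per batch.**

| Speed | $\psi=1$ | $\psi=N^{1/4}$ | $\psi=N^{1/2}$ | Unrestricted |
|---|---|---|---|---|
| $0<\lambda\le1/2$ | 1 | 3/4 | 1/2 | 1/2 |
| $\lambda=1$ | 1 | 7/8 | 3/4 | 2/3 |
| $\lambda=2$ | 1 | 15/16 | 7/8 | 4/5 |

A policy of constant radius has worst-case regret $\Omega(N)$ per batch at every positive speed, by Lemma 1. The unrestricted exponent is reached with radius $N^\alpha$ exactly when $\alpha\ge\rho$.

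**Itemized feedback:** Suppose that the utility of each rented block is revealed, with $\psi=N$ and $T\ge N^2$. Lemma 1 and (3) give regret $\Omega(\sqrt N)$ per batch.

To attain this, rent the blocks last seen to be profitable together with the next $\sqrt N$ blocks in cyclic order. After the first cycle, every estimate is at most $\sqrt N$ batches old, so only $O(\sqrt N)$ estimates are wrong.

The minimax regret with itemized feedback is thus $\Theta(\sqrt N)$ for every fixed $\lambda$. Seeing only the total costs a polynomial factor if and only if $\lambda>1/2$.

**The utility function of [1]:** With exact density forecasts, a block holding $\nu$ vehicles has unnormalized utility

$$u(\nu)=\frac{b-y}{\ln(b/y)}\,\nu-y(e^\nu-1),$$

where $b$ is the budget and $y$ is the price coefficient. Bounded vehicle counts and a fixed list of pairs $(b,y)$ give a finite set $\mathcal U$, so the upper bound applies.

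The lower bounds can also be realized by actual vehicles. Take $y=3/(e-1)^2$, and choose $b>y$ so that the coefficient of $\nu$ equals $1+3/(e-1)$. Then $u(1)=1$, $u(2)=-1$ and $u(3)<0$.

In Lemma 2, one vehicle crosses a domino, switching its counts between $(1,2)$ and $(2,1)$. In Lemma 1, the counts switch between $(2,2)$ and $(1,3)$. That proof is unchanged, because the second block remains unprofitable and renting either block already counts as renting the domino.

## V. CONCLUSION

With total-utility feedback, the vanishing average regret that [1] seeks cannot be guaranteed in traffic of any positive speed. For utilities in a fixed finite set with both signs, and horizons of at least $N^2$, the best possible regret per batch is $N^{\max\{1/2,\,2\lambda/(1+2\lambda)\}+o(1)}$. Attaining it requires a neighborhood radius with the same exponent.

The matching policy relies on noiseless observations, traffic fixed in advance, and exhaustive decoding. We leave open whether a polynomial-time policy attains the same exponents.
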